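# PARALLEL QUADRATIC PROGRAMMING WITHOUT SYMMETRY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Brand and Chen gave a parallel multiplicative fixpoint for nonnegative quadratic programs with a symmetric positive semidefinite matrix. We change one offset in their update and remove the symmetry assumption, so that the update solves linear complementarity problems. For a positive semidefinite matrix, symmetric or not, a fixed damping vector giving convergence on every solvable instance from every positive start exists exactly when no two variables with zero diagonal entries are coupled. Almost every damping direction then works once it is scaled past a (nonexplicit) threshold, and convergence is linear without uniqueness or strict complementarity. With geometrically graded damping, the update also converges linearly for every P-matrix, though our rate deteriorates exponentially with the dimension. Both results fail with the original fixed offset.

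***Index Terms*—** multiplicative update, parallel quadratic programming, linear complementarity, P-matrix, image labeling

## 1. INTRODUCTION

For symmetric positive semidefinite $Q\in\mathbb R^{n\times n}$, the minimizers of the nonnegative quadratic program

$$\min_x\ \tfrac12x^TQx-h^Tx\quad \text{s.t.}\quad x\ge0 \tag{1}$$

are the solutions of the linear complementarity problem (LCP)

$$x\ge0,\qquad g(x):=Qx-h\ge0,\qquad x^Tg(x)=0. \tag{2}$$

Imaging also produces instances of Eq. (2) with nonsymmetric $Q$. Examples are the primal-dual conditions of a labeling problem and reconstruction with a backprojector that is not the transpose of the projector. We call $Q$ *monotone* if $Q+Q^T\succeq0$, and a *P-matrix* if all its principal minors are positive.

Let $[\cdot]_+$ denote the entrywise positive part. Write $g=p-u$ with $p=[Q]_+x+[-h]_+$ and $u=[-Q]_+x+[h]_+$. The fixpoint of Brand and Chen [1] is

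$$x_i\leftarrow x_i\,\frac{u_i+r_ix_i+s_i}{p_i+r_ix_i+s_i}, \tag{3}$$

with a damping vector $r\ge0$ and an offset $s\ge0$. Their main theorem states that for each symmetric $Q\succeq0$, a suitable $r$ gives monotone convergence to an optimum from every positive start.

We take $r>0$ and, at each step, $s_i=-\min(p_i,u_i)$. This cancels the common part of $p_i$ and $u_i$ and leaves the *reduced update*

$$x_i\leftarrow x_i\,\frac{r_ix_i+[-g_i(x)]_+}{r_ix_i+[g_i(x)]_+}. \tag{4}$$

It retains the computational features of Eq. (3):

- All variables are updated at once, using one product with $Q$.
- Positive vectors remain positive.
- No transpose, line search, linear solve or earlier iterate is needed.

The obstacle without symmetry is rotation. Call a vector $\rho>0$ *resonant* if some principal submatrix of $\operatorname{diag}(\rho)^{-1}Q$ has a nonzero purely imaginary eigenvalue. For monotone $Q$, whether resonance can be avoided is decided by the condition

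$$Q_{ij}=0\quad\text{whenever}\quad Q_{ii}=Q_{jj}=0. \tag{5}$$

It holds for all symmetric $Q\succeq0$ and for all matrices with positive diagonal.

**Theorem 1.1** *Let $Q$ be monotone, and let $x^k$ denote the iterates of Eq. (4).*

*(a) If Eq. (5) holds, then almost every $\rho>0$ is nonresonant. For each nonresonant $\rho$ there is $t_0=t_0(Q,\rho)$ such that every $r=t\rho$ with $t\ge t_0$ has the following property. For every $h$ for which Eq. (2) is solvable and every $x^0>0$, the iterates converge to a solution $x^\infty$, and $\|x^k-x^\infty\|=O(q^k)$ with $q<1$ depending only on $Q$ and $r$.*

*(b) If Eq. (5) fails, then for every $r>0$ there is an $h$ for which Eq. (2) has a unique solution, but the iterates fail to converge from a set of positive starts of positive measure.*

*(c) The property in (a) holds for any $r>0$ such that $z^TQz\ge2\sum_i(Qz)_i^2/r_i$ for all $z$. In that case $\sum_ir_i(x_i^k-x_i^*)^2$ is nonincreasing for every solution $x^*$. For symmetric $Q$, any $r>0$ with $r_i\ge2\sum_j|Q_{ij}|$ qualifies, and the objective of Eq. (1) is nonincreasing too.*

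Part (c) gives the reduced update the guarantee of [1], with an explicit $r$ and a linear rate. Parts (a) and (b) determine exactly which monotone matrices admit a convergent $r$. Unequal damping is essential here. The monotone matrix

$$Q_0=\begin{pmatrix}1&2&0\\0&1&2\\2&0&1\end{pmatrix}$$

has eigenvalues $3$ and $\pm\mathrm i\sqrt3$. If all $r_i$ equal $t$, the Jacobian of the update at a positive solution is $I-Q_0/t$, which is unstable however large $t$ is.

The update also reaches beyond monotone matrices.

**Theorem 1.2** *If $Q$ is a P-matrix and $r_i=t^i$ with $t\ge t_0(Q)$, there are $C$ and $q<1$ such that, for every $h$ and every $x^0>0$,*

$$\|x^k-x^*\|\le Cq^k\|x^0-x^*\|, \tag{6}$$

*where $x^*$ solves Eq. (2). Conversely, if for some $r>0$, $C$ and $q<1$, every $h$ has a point $x^*$ satisfying Eq. (6) for all $x^0>0$, then $Q$ is a P-matrix.*

The change of offset is needed for both the rate and the nonsymmetric extension.

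**Proposition 1.3** *Consider Eq. (3) with any fixed $r,s\ge0$.*

*(a) For $Q=\begin{pmatrix}2&1\\1&2\end{pmatrix}$ and $h=(2,1)^T$, no positive orbit converges linearly to the solution.*

*(b) For the monotone P-matrix $Q_0$, there is an $h$ such that almost no positive orbit converges to the solution.*

In particular, the linear rate stated in [1, Theorem 1.2] needs an additional hypothesis.

Our proof of Theorem 1.1(a) uses compactness and gives no formula for $t_0$. A usable $t$ can nevertheless be found during the computation.

**Corollary 1.4** *Assume Eq. (2) is solvable. Take $r=t\rho$ with nonresonant $\rho$ and $\ell=2$ in the setting of Theorem 1.1(a), or $r_i=t^i$ and $\ell=n+1$ for a P-matrix. Start with $t=2$. Whenever $\|x^{k+1}-x^k\|>t^\ell\exp(-k/t^\ell)$, double $t$ and restart from $x^0$ with $k=0$. There are finitely many restarts, and the last run converges linearly to a solution.*

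The proofs are in Appendices A–C. We make no polynomial complexity claim. In Theorem 1.2, our value of $1-q$ is of order $t^{-n}$.

## 2. RELATED WORK

The analyses of Eq. (3) and its relatives [1, 2, 3, 4, 5] rest on the decrease of an objective, as does recent work on Bregman gradient iterates [6]. For nonsymmetric $Q$, the map $g$ is not a gradient and these arguments do not apply. Han et al. [7] showed that the image space reconstruction algorithm can be sublinear without strict complementarity, and Proposition 1.3(a) is the same phenomenon. With a common scalar in place of the $r_i$, the step in Eq. (4) is the affine-scaling direction that Hager, Mair and Zhang [8] use, with a line search, for minimization.

For nonsymmetric problems, the global convergence theorems we know for one-step Jacobi and projection methods with fixed step sizes require strong monotonicity, cocoercivity, diagonal dominance or similar structure [9, 10]. Theorem 1.1(c) is of this classical type, and our use of an error bound follows Luo and Tseng [11]. The extragradient method solves all solvable monotone LCPs at a linear rate with an explicit step size [12], but it needs a second evaluation of $g$ or, in Popov's variant [13], memory. Our results identify when diagonal damping alone suffices, and they also cover nonmonotone P-matrices. The convergence proofs apply unchanged to the projected Jacobi method $x_i\leftarrow[x_i-g_i/r_i]_+$.

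The closest precedents for Theorem 1.1(a) concern saddle points. Holding and Lestas [14] describe the limiting oscillations of continuous saddle dynamics by linear equations, and You and Mallada [15] exclude oscillations through observability. Wang and Chizat [16] show that partial curvature generically gives *local* convergence of gradient methods. Here the matrix is arbitrary subject to monotonicity and Eq. (5), only the damping is generic, and one fixed step works for all starts and all solvable right-hand sides.

Theorem 1.2 is a global, complementarity version of the Fisher–Fuller theorem on stabilizing a matrix by diagonal scaling [17]. Its nested subproblems are those of Murty's pivoting method [18], and its weighted Lyapunov function follows singular perturbation theory [19].

## 3. IMAGE PROCESSING APPLICATIONS

We give two consequences of the theorems. No experiments are reported.

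### 3.1. Reconstruction with an Unmatched Backprojector

Nonnegative least squares for $Ax\approx b$ has $Q=A^TA$ and $h=A^Tb$. Replacing $A^T$ by a cheaper operator $B$ gives Eq. (2) with $Q=BA$ and $h=Bb$. With damping chosen as above, Eq. (4) converges linearly to a solution of this modified problem if $BA$ is a P-matrix. The same holds if $BA$ is monotone with positive diagonal and a solution exists.

### 3.2. Image Labeling

Consider minimizing $\frac12y^THy-f^Ty$ subject to $Ay\ge b$ and $y\ge0$, with symmetric $H\succeq0$. The optimality conditions are Eq. (2) with

$$Q=\begin{pmatrix}H&-A^T\\A&0\end{pmatrix},\qquad h=\begin{pmatrix}f\\b\end{pmatrix}.$$

This matrix is monotone, and it satisfies Eq. (5) whenever $H$ has positive diagonal. If a minimizer exists, Theorem 1.1(a) therefore gives linear convergence of the simultaneous primal-dual update. The matrix $H$ may be singular.

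The Markov random field relaxation in [1, Section 3.2] has this form once each sum-to-one constraint is written as two inequalities. Suppose the edge weights are nonnegative and each pixel meets an edge of positive weight. Then $H$ is a direct sum of graph Laplacians with positive diagonal, and the feasible set is compact. Thus Eq. (4) solves the labeling problem at a linear rate, with one $r$ serving all label costs.

Any monotone LCP, including that of a linear program, can be made to satisfy Eq. (5) by adding auxiliary variables as in [14, 15]. Use the matrix $\begin{pmatrix}Q+I&-I\\-I&I\end{pmatrix}$ and the vector $(h,0)$. The solutions are the pairs $(x^*,x^*)$ with $x^*$ solving the original problem.

## 4. SUMMARY

After the common part of its numerator and denominator is cancelled, the Brand–Chen fixpoint no longer needs symmetry. With suitable fixed damping, it converges linearly on all P-matrix problems and on all solvable monotone problems satisfying Eq. (5). For monotone matrices, Eq. (5) is necessary if one damping vector is to serve every solvable instance. Explicit bounds on the threshold in Theorem 1.1(a) are left open.

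## A. PROOF OF CONVERGENCE FOR MONOTONE MATRICES

### A.1. Preliminaries

Eq. (4) is the map $T(x)_i=\psi(x_i,g_i(x)/r_i)$, where

$$\psi(x,a)=\begin{cases}x-a,&a\le0,\\ x^2/(x+a),&a>0.\end{cases}$$

This formula extends $T$ continuously to $x\ge0$. Put $\lambda(x,a)=\psi(x,a)-x+a$, which is $0$ for $a\le0$ and $a^2/(x+a)$ for $a>0$. Direct calculation gives three properties, all shared by $[x-a]_+$:

- **(P1)** $\psi\ge0$ is 1-Lipschitz in each argument and nonincreasing in $a$.
- **(P2)** $x-\psi(x,a)=\theta\min(x,a)$ for some $\theta\in[\frac12,1]$.
- **(P3)** For $a>0$, we have $\lambda\ge0$, $\ x\lambda\le a\min(x,a)$, and $a\psi(x,a)\le x^2$.

By (P2), the fixed points of $T$ form the solution set $X^*$ of Eq. (2). Hence every convergent orbit converges to a solution.

We use Robinson's error bound for polyhedral maps [20]. There is a constant $c$, depending only on $Q$, such that for each $h$ with $X^*\ne\emptyset$,

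$$\operatorname{dist}(x,X^*)\le c\,\|\min(x,g(x))\| \tag{7}$$

whenever the right side is below a positive threshold depending on $Q$ and $h$. Consequently, for fixed $h$, Eq. (7) holds on any bounded set with a larger $c$.

Since $\psi$ is positively homogeneous, the substitutions

$$x\to R^{1/2}x,\qquad Q\to R^{-1/2}QR^{-1/2},\qquad h\to R^{-1/2}h,\qquad R=\operatorname{diag}(\rho),$$

reduce $r=t\rho$ to $r=t\mathbf 1$. They preserve monotonicity, Eq. (5) and nonresonance. Write $S=(Q+Q^T)/2$, and let $Q_J$, $S_J$ denote principal submatrices.

### A.2. Resonance Is Rare

**Lemma A.1** *If $Q$ is monotone and satisfies Eq. (5), the resonant vectors form a null set.*

**Proof** Suppose $Q_Jz=\mathrm i\omega\operatorname{diag}(\rho_J)z$ with $z\ne0$ and real $\omega\ne0$. Shrinking $J$, we may assume that $z$ has no zero entry. The real part of $\bar z^TQ_Jz$ vanishes, so $S_Jz=0$. Since $Q_J\ne0$, Eq. (5) gives $Q_J$ a nonzero diagonal entry. Hence $m:=\dim\ker S_J\le|J|-1$.

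Normalize the first entry of $z$ to $1$. Then $z$ lies in a complex affine space of dimension $m-1$, and

$$\rho_j=\zeta\,(Q_Jz)_j/z_j\quad(j\in J),\qquad \zeta=1/(\mathrm i\omega).$$

These are $|J|$ rational functions of $m<|J|$ complex parameters, so they satisfy a nonzero polynomial relation depending only on $Q$ and $J$. The real zeros of that polynomial form a null set. There are finitely many $J$. ∎

### A.3. An Energy Inequality

In Sections A.3–A.5, fix a nonresonant $\rho$. After multiplying $\rho$ by a constant and substituting as above, we may assume that

$$T(x)=\psi(x,\eta g(x)),\qquad \eta=1/t\le1/20,\qquad \|Q\|\le1,$$

and that no $Q_J$ has a nonzero purely imaginary eigenvalue. Fix $x^*\in X^*$ and put

$$g^*=g(x^*),\quad g^k=g(x^k),\quad e^k=x^k-x^*,\quad \lambda^k=\lambda(x^k,\eta g^k),\quad v_k=\|x^{k+1}-x^k\|.$$

By (P1), $T$ is $(1+\eta)$-Lipschitz, so

$$v_{k+1}\le(1+\eta)v_k. \tag{8}$$

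Define the *dissipation*, a sum of three nonnegative terms:

$$D_k=\eta\langle e^k,Se^k\rangle+\eta\langle g^*,x^k\rangle+\langle\lambda^k,x^*\rangle .$$

**Lemma A.2** *For $k\ge1$, we have $\langle\lambda^k,x^k\rangle\le20v_{k-1}^2$ and*

$$\tfrac12\|e^{k+1}\|^2\le\tfrac12\|e^k\|^2-D_k+20v_{k-1}^2+\tfrac12v_k^2. \tag{9}$$

**Proof** Fix $i$, and let $a=\eta g_i^k$ and $b=\eta g_i^{k-1}$. Only $a>0$ contributes to $\langle\lambda^k,x^k\rangle$. If $a\le2b$, then (P3) and (P2) give

$$\lambda_i^kx_i^k\le2b\min(x_i^k,2b)\le4\min(x_i^{k-1},b)^2\le16(x_i^k-x_i^{k-1})^2.$$

If $a>2b$, then $\lambda_i^kx_i^k\le a^2\le4(a-b)^2$. Sum over $i$ and use $\eta\|g^k-g^{k-1}\|\le v_{k-1}$ to get the first claim.

Next, $e^{k+1}=e^k-\eta g^k+\lambda^k$, with $g^k=Qe^k+g^*$ and $\langle g^*,x^*\rangle=0$. Therefore

$$\tfrac12\|e^{k+1}\|^2-\tfrac12\|e^k\|^2=-D_k+\langle\lambda^k,x^k\rangle+\tfrac12v_k^2,$$

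which gives Eq. (9). ∎

### A.4. Sustained Motion Forces Dissipation

A single step can move without dissipating anything. The next lemma shows that this cannot continue for $1/\eta$ steps.

**Lemma A.3** *There are $C_0,\eta_0>0$, depending only on the normalized $Q$, such that for $\eta\le\eta_0$ and $N=\lceil1/\eta\rceil$,*

$$v_N^2\le\tfrac12v_0^2+C_0\eta^2\sum_{k=1}^ND_k \tag{10}$$

*for every solvable $h$, every solution $x^*$ and every orbit.*

**Proof** Otherwise there is a sequence of instances violating Eq. (10), with $\eta\to0$ and $C_0\to\infty$. All limits below are along this sequence or a subsequence.

*Step 1: normalization.* By Eq. (8), each instance has $v_0>0$. Scale $h$, $x^*$ and the orbit together so that $v_0=\eta$. Since $(1+\eta)^N\le3$ and $v_N^2>v_0^2/2$,

$$\eta/5\le v_k\le3\eta\quad(0\le k\le N),\qquad \sum_{k=1}^ND_k\le9/C_0\to0. \tag{11}$$

With $\nu^k=\lambda^k-\eta g^*$, the recursion is

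$$e^{k+1}=e^k-\eta Qe^k+\nu^k. \tag{12}$$

We have $|\nu_i^k||e_i^k|\le(\lambda_i^k+\eta g_i^*)(x_i^k+x_i^*)$. Lemma A.2 then gives

$$\sum_{k=1}^N\sum_i|\nu_i^k||e_i^k|\le\sum_{k=1}^ND_k+180N\eta^2\to0. \tag{13}$$

*Step 2: a limit path.* Interpolate linearly, with $e((k-1)\eta)=e^k$. The paths $e(\tau)-e(0)$ are 3-Lipschitz, so a subsequence converges uniformly on $[0,1]$ to a Lipschitz path $y$. The vectors $e(0)$ need not be bounded. We may nevertheless assume that

$$e_i(0)\to\alpha_i,\qquad (Qe(0))_i\to\beta_i,\qquad g_i^1\to\gamma_i$$

in $[-\infty,\infty]$ for each $i$. By Eq. (11), $\eta\sum_k\|S^{1/2}e^k\|^2\to0$. Together with the Lipschitz bound, this gives $Se(\tau)\to0$ uniformly. Hence $Sy\equiv0$.

Let $J(\tau)=\{i:\alpha_i+y_i(\tau)\ne0\}$. If $i\in J(\tau)$, then $|e_i|$ is eventually bounded away from zero on an interval around $\tau$. By Eq. (13), the sum of $|\nu_i^k|$ over that interval tends to zero. Summing Eq. (12) over subintervals shows that $\beta_i$ is finite and that

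$$\dot y_i=-\beta_i-(Qy)_i\quad\text{near }\tau. \tag{14}$$

*Step 3: the limit path is constant.* We repeatedly use the fact that a Lipschitz function has zero derivative almost everywhere on each of its level sets. Fix $J$ such that $E=\{\tau:J(\tau)=J\}$ has positive measure. For $i\notin J$, we have $y_i=-\alpha_i$ on $E$, so $\dot y_i=0$ almost everywhere on $E$.

If $J\ne\emptyset$, define the Lipschitz function $w=-\beta_J-(Qy)_J$ on $[0,1]$. By Eq. (14), almost everywhere on $E$,

$$\dot y_J=w,\qquad \dot w=-Q_Jw,\qquad S_Jw=0,$$

where the last equation comes from $S\dot y=0$. Differentiating it repeatedly on $E$ gives $S_JQ_J^mw=0$ for all $m\ge0$, almost everywhere on $E$.

At such a time, the span of the vectors $Q_J^mw$ is invariant under $Q_J$ and lies in $\ker S_J$. The restriction of $Q_J$ to this span is thus skew-symmetric. By nonresonance all its eigenvalues are zero, so the restriction is zero. Hence $Q_Jw=0$, and $Q_J^Tw=2S_Jw-Q_Jw=0$.

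On the other hand, for $\tau\in E$ the entries of $e(\tau)$ outside $J$ tend to zero. Thus $w(\tau)=-\lim Q_Je_J(\tau)$ lies in the range of $Q_J$, which is orthogonal to $\ker Q_J^T$. So $w=0$ almost everywhere on $E$. Taking all $J$, we conclude that $y\equiv0$.

*Step 4: contradiction.* It follows that $g^k-g^1\to0$ uniformly for $1\le k\le N$. If $\gamma_i=0$, then

$$\sum_{k=1}^N|x_i^{k+1}-x_i^k|\le\eta\sum_{k=1}^N|g_i^k|\to0.$$

If $\gamma_i\ne0$, then $g_i^k$ eventually has one sign throughout the window. The coordinate moves monotonically, and the same sum equals $|e_i^{N+1}-e_i^1|\to0$. Therefore $\sum_{k=1}^Nv_k\to0$. But Eq. (11) makes this sum at least $1/5$. ∎

### A.5. Proof of Theorem 1.1(a)

Lemma A.1 gives the first assertion. For the second, let $K\ge N$ and $V=\sum_{k=0}^Kv_k^2$. By Eq. (8), the first $N$ terms total at most $18v_0^2/\eta$. Apply Eq. (10), shifted in time, to each remaining term. Every $D_k$ occurs at most $N\le2/\eta$ times, so

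$$V\le18v_0^2/\eta+\tfrac12V+2C_0\eta\sum_{k=1}^KD_k.$$

Summing Eq. (9) and using $\|e^1\|\le2\|e^0\|$ gives

$$\tfrac12\|e^{K+1}\|^2+\sum_{k=1}^KD_k\le2\|e^0\|^2+21V. \tag{15}$$

Decrease $\eta_0$ so that $168C_0\eta_0\le1$. This choice involves neither $h$ nor $x^0$. Combining the two inequalities and letting $K\to\infty$ yields

$$\sum_{k\ge0}v_k^2\le72v_0^2/\eta+16C_0\eta\|e^0\|^2. \tag{16}$$

Now $v_0\le\eta\|g^0\|$, and Eq. (15) holds for every $K\ge0$. So the orbit stays in a ball that does not depend on $\eta\le\eta_0$. Let $c$ be a constant for Eq. (7) on this ball. By (P2),

$$v_k\ge\tfrac\eta2\|\min(x^k,g^k)\|,\qquad\text{so}\qquad \operatorname{dist}(x^k,X^*)\le2cv_k/\eta .$$

Apply Eq. (16) to the orbit starting at $x^k$, with $x^*$ the solution nearest to $x^k$. The tails $V_k=\sum_{j\ge k}v_j^2$ satisfy

$$V_k\le\frac{c'}{\eta}v_k^2=\frac{c'}{\eta}(V_k-V_{k+1}),\qquad c'=72+64C_0c^2.$$

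Hence

$$v_k^2\le V_k\le(1-\eta/c')^kV_0, \tag{17}$$

where $c'$ and an upper bound on $V_0$ are independent of $\eta$. The steps are geometrically summable, so the orbit converges linearly to a solution. For large $k$, Eq. (7) applies with the constant that depends only on the matrix. Repeating the argument from such a $k$ gives a factor $q$ depending only on $Q$ and $r$. ∎

### A.6. Proof of Theorem 1.1(c)

Normalize to $r=\mathbf 1$, so that $z^TQz\ge2\|Qz\|^2$. Let $e=x-x^*$, $a=Qe$, $\tilde x=\psi(x,a)$ and $x'=T(x)=\psi(x,a+g^*)$. By (P2) and (P3), $\|\tilde x-x\|\le\|a\|$ and

$$\|\tilde x-x^*\|^2=\|e\|^2-2\langle e,a\rangle+2\langle e,\lambda(x,a)\rangle+\|\tilde x-x\|^2\le\|e\|^2-2\langle e,a\rangle+3\|a\|^2\le\|e\|^2-\|a\|^2.$$

The vectors $x'$ and $\tilde x$ differ only where $g_i^*>0$. There $x_i^*=0\le x_i'\le\tilde x_i$. Thus

$$\|x'-x^*\|^2\le\|e\|^2-\|a\|^2-\|\tilde x-x'\|^2\le\|e\|^2-\tfrac12\|x'-x\|^2.$$

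So the distance to each solution is nonincreasing, and $V_k\le2\operatorname{dist}(x^k,X^*)^2\le8c^2v_k^2$. Linear convergence follows as in Section A.5.

For symmetric $Q$, the stated choice gives $\operatorname{diag}(r)\succeq2Q$ by diagonal dominance. After normalization, $0\preceq Q\preceq I/2$, so $Q\succeq2Q^2$, as required. By (P2), $\langle g^k,x^{k+1}-x^k\rangle\le-v_k^2$. The objective therefore falls by at least $\frac34v_k^2$. ∎

## B. PROOF OF CONVERGENCE FOR P-MATRICES

We use two classical facts [9, 21]. First, $Q$ is a P-matrix if and only if Eq. (2) has exactly one solution for every $h$. Second, that solution is then a Lipschitz, piecewise affine function of $h$.

**Proof of Theorem 1.2** For $0\le i\le n$, let $z^i(x)$ agree with $x$ in coordinates $i+1,\dots,n$ and satisfy the conditions of Eq. (2) in coordinates $1,\dots,i$. Principal submatrices of $Q$ are P-matrices, so $z^i$ is well defined. It is a Lipschitz function of $x_{i+1},\dots,x_n$, with a constant independent of $h$. Also $z^0(x)=x$ and $z^n(x)=x^*$. Define

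$$\bar x_i(x)=z^i(x)_i,\qquad d_i(x)=|x_i-\bar x_i(x)|,\qquad G_i(x)=g_i(z^{i-1}(x)).$$

With the later coordinates fixed, $G_i$ is a continuous piecewise affine function of $x_i$. Its slopes are Schur complements $\det Q_{J\cup\{i\}}/\det Q_J$ with $J\subseteq\{1,\dots,i-1\}$. They lie in an interval $[\mu,M]$ with $\mu>0$, depending only on $Q$.

By uniqueness, replacing $x_i$ by $\bar x_i$ turns $z^{i-1}(x)$ into $z^i(x)$. Hence $\min(x_i,G_i)=0$ at $x_i=\bar x_i$, and $\|z^i(x)-z^{i-1}(x)\|_1$ is at most a constant times $d_i$. Enlarging $M\ge1$, independently of $h$, we obtain

$$\|x-x^*\|_1\le M\sum_jd_j,\qquad |g_i(x)-G_i(x)|\le M\sum_{j<i}d_j,\qquad |\bar x_i(x)-\bar x_i(x')|\le M\sum_{j>i}|x_j-x_j'|. \tag{18}$$

Set $\varepsilon=\mu/(24M)$ and take $t\ge4M/\varepsilon$, so that $r_i=t^i\ge M$.

Consider first the ideal step $x_i\mapsto\psi(x_i,G_i(x)/r_i)$. It moves toward $\bar x_i$ without passing it, by a distance

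$$m_i\ge\mu d_i/(2t^i).$$

Indeed, if $\bar x_i>0$, then $G_i(x)/r_i$ has the sign of $x_i-\bar x_i$ and magnitude between $\mu d_i/r_i$ and $d_i$. If $\bar x_i=0$, then $x_i=d_i$ and $G_i(x)\ge\mu d_i$. In both cases (P2) gives the claim.

By (P1) and Eq. (18), the true step differs from the ideal one by at most $\xi_i=Mt^{-i}\sum_{j<i}d_j$. Allowing also for the motion of $\bar x_i$, we get

$$d_i(Tx)\le d_i-m_i+\xi_i+M\sum_{j>i}(m_j+\xi_j).$$

Let $W=\sum_iw_id_i$ with $w_i=(\varepsilon t)^i$. Since $\varepsilon t\ge4M$, we have $M\sum_{i<j}w_i\le w_j/2$. Therefore

$$\begin{aligned}W(Tx)&\le W(x)-\tfrac12\sum_iw_im_i+\tfrac32\sum_iw_i\xi_i\\&\le W(x)-\Big(\frac\mu4-3M\varepsilon\Big)\sum_i\varepsilon^id_i\ \le\ \Big(1-\frac{\mu}{8t^n}\Big)W(x).\end{aligned}$$

The last bound in Eq. (18), with $x'=x^*$, gives $d_i\le M\|x-x^*\|_1$. Together with the first bound, this yields

$$\|x^k-x^*\|_1\le2M^2t^{n-1}\Big(1-\frac{\mu}{8t^n}\Big)^k\|x^0-x^*\|_1, \tag{19}$$

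which proves Eq. (6).

Conversely, a point $x^*$ satisfying Eq. (6) is the limit of an orbit, so it is a solution. By continuity of $T$, Eq. (6) extends to all $x^0\ge0$. Every solution is a fixed point and must therefore equal $x^*$. So Eq. (2) is uniquely solvable for every $h$, and $Q$ is a P-matrix. ∎

**Proof of Corollary 1.4** For large $t$, Eq. (17) bounds the step length by $C_1e^{-c_1k/t}$ in the monotone case. Eq. (19) bounds it by $C_1t^{n-1}e^{-c_1k/t^n}$ in the P-matrix case. The positive constants $C_1,c_1$ do not depend on $t$, so no restart occurs once $t$ is large enough. A run that is never restarted has geometrically decaying steps and hence converges linearly to a solution. ∎

## C. PROOFS OF THE NEGATIVE RESULTS

**Proof of Theorem 1.1(b)** Normalize to $r=\mathbf 1$. A zero diagonal entry of $S\succeq0$ forces a zero row. After relabeling, we may thus assume $Q_{11}=Q_{22}=0$ and $Q_{12}=-Q_{21}=b>0$. Choose $h$ so that

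$$x^*=(1,1,0,\dots,0)^T,\qquad g(x^*)=(0,0,L,\dots,L)^T,$$

with $L$ large. Any solution $x$ satisfies

$$0\le(x-x^*)^TQ(x-x^*)=-\langle x,g(x^*)\rangle-\langle x^*,g(x)\rangle.$$

Hence $x_i=0$ for $i>2$ and $g_1(x)=g_2(x)=0$. So $x^*$ is the only solution.

Start with $0<x_1,x_2<2$ and $0<x_i<\varepsilon$ for $i>2$. Choose $\varepsilon$ so small that, as long as the latter bounds hold,

$$|g_1-b(x_2-1)|\le b/2,\qquad |g_2+b(x_1-1)|\le b/2.$$

We first bound the orbit. The coordinate $x_1$ gains at most $3b/2$ per step. While $x_1\ge2$, the coordinate $x_2$ gains at least $b/2$ per step, and $x_1$ stops growing once $x_2\ge3/2$. So $x_1$ is bounded in terms of $b$, and so is the gain of $x_2$ per step. While $x_2\ge2$, the coordinate $x_1$ loses at least $\frac12\min(x_1,b/2)$ per step, and $x_2$ stops growing once $x_1\le1/2$. Thus $x_1,x_2<B$ for some $B=B(b)$.

For large $L$, we have $g_i\ge L/2$ for all $i>2$ on the box $\Omega=(0,B)^2\times(0,\varepsilon)^{n-2}$. These coordinates then decrease, and by induction the orbit stays in $\Omega$.

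On $\Omega$ the map $T$ is $C^1$. Its Jacobian is a positive diagonal matrix times $I-\operatorname{diag}(\kappa)Q$, where $\kappa_i=x_i/(x_i+2[g_i]_+)\in(0,1]$. For $i>2$ we have $\kappa_i\le\varepsilon/L$, so

$$\det(I-\operatorname{diag}(\kappa)Q)=1+\kappa_1\kappa_2b^2+O(1/L)>0.$$

Hence $T$ is a local diffeomorphism on $\Omega$, and preimages in $\Omega$ of null sets are null.

The formula for $T$ extends to a $C^1$ map near $x^*$. Its Jacobian at $x^*$ has zero rows for $i>2$, and it multiplies lengths in the $(x_1,x_2)$-plane by $\sqrt{1+b^2}$. Near $x^*$, a difference of two orbits that lies in a thin cone about this plane therefore stays in the cone and grows geometrically. So each slice with $x_3,\dots,x_n$ fixed contains at most one point whose orbit remains in a small closed ball about $x^*$. These points form a closed set, which is null by Fubini's theorem. Every convergent orbit eventually enters this set, so almost none of our starts gives a convergent orbit. ∎

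**Proof of Proposition 1.3** (a) The solution is $(1,0)^T$. Along a positive orbit converging to it,

$$\frac{x_2^{k+1}}{x_2^k}=\frac{1+r_2x_2^k+s_2}{x_1^k+(2+r_2)x_2^k+s_2}\to1.$$

Thus $(x_2^k)^{1/k}\to1$, which excludes a linear rate.

(b) The principal minors of $Q_0$ equal $1$ or $9$, and $Q_0+Q_0^T=2\cdot\mathbf{11}^T$. The matrix $B=Q_0+\operatorname{diag}(r)$ is nonnegative and irreducible. Its Perron root $\beta$ is at least $3$, with equality only for $r=0$.

If $s\ne0$, take $0<\varepsilon<1/\beta$ and $x^*=\varepsilon(I-\varepsilon B)^{-1}s$. If $s=0$, take $\varepsilon=1/\beta$ and let $x^*$ be a Perron vector. In both cases $x^*>0$ and $x^*=\varepsilon(Bx^*+s)$.

With $h=Q_0x^*$, Eq. (3) reads $x_i\leftarrow x_i-x_ig_i/(Bx+s)_i$. Its Jacobian at $x^*$ is $I-\varepsilon Q_0$, with eigenvalues $1-3\varepsilon$ and $1\pm\mathrm i\sqrt3\,\varepsilon$.

Unless $r=s=0$, we have $\varepsilon<1/3$. The Jacobian is then invertible, and the local stable manifold of $x^*$ is a curve. The map is analytic on the positive orthant, so its Jacobian is invertible almost everywhere, and preimages of null sets are null. Hence the starts attracted to $x^*$ form a null set.

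If $r=s=0$, the update depends only on the direction of $x$. The same argument applies to the induced map on directions, whose fixed point is repelling with multipliers $1\pm\mathrm i/\sqrt3$. ∎

## D. REFERENCES

[1] M. Brand and D. Chen, "Parallel quadratic programming for image processing," in *Proc. IEEE ICIP*, 2011, pp. 2261–2264.

[2] M. Brand, V. Shilpiekandula, C. Yao, and S. A. Bortoff, "A parallel quadratic programming algorithm for model predictive control," in *Proc. 18th IFAC World Congress*, 2011.

[3] P. P. B. Eggermont, "Multiplicative iterative algorithms for convex programming," *Linear Algebra Appl.*, vol. 130, 1990.

[4] F. Sha, Y. Lin, L. K. Saul, and D. D. Lee, "Multiplicative updates for nonnegative quadratic programming," *Neural Computation*, vol. 19, 2007.

[5] X. Xiao and D. Chen, "Multiplicative iteration for nonnegative quadratic programming," arXiv:1406.1008, 2014.

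[6] H. Chen and A. M.-C. So, "On the iterate convergence of Bregman projected gradient method," arXiv:2608.05035, 2026.

[7] J. Han, L. Han, M. Neumann, and U. Prasad, "On the rate of convergence of the image space reconstruction algorithm," *Operators and Matrices*, vol. 3, 2009.

[8] W. W. Hager, B. A. Mair, and H. Zhang, "An affine-scaling interior-point CBB method for box-constrained optimization," *Math. Programming*, vol. 119, 2009.

[9] R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, 1992.

[10] P. Marcotte and J. H. Wu, "On the convergence of projection methods: Application to the decomposition of affine variational inequalities," *J. Optim. Theory Appl.*, vol. 85, 1995.

[11] Z.-Q. Luo and P. Tseng, "Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem," *SIAM J. Optimization*, vol. 2, 1992.

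[12] P. Tseng, "On linear convergence of iterative methods for the variational inequality problem," *J. Comput. Appl. Math.*, vol. 60, 1995.

[13] L. D. Popov, "A modification of the Arrow–Hurwicz method for search of saddle points," *Math. Notes*, vol. 28, 1980.

[14] T. Holding and I. Lestas, "Stability and instability in saddle point dynamics," Parts I and II, *IEEE Trans. Automatic Control*, vol. 66, 2021.

[15] P. You and E. Mallada, "Saddle flow dynamics: Observable certificates and separable regularization," in *Proc. American Control Conference*, 2021.

[16] G. Wang and L. Chizat, "Local convergence of gradient methods for min-max games: Partial curvature generically suffices," in *Proc. NeurIPS*, 2023.

[17] M. E. Fisher and A. T. Fuller, "On the stabilization of matrices and the convergence of linear iterative processes," *Proc. Cambridge Philos. Soc.*, vol. 54, 1958.

[18] K. G. Murty, "Note on a Bard-type scheme for solving the complementarity problem," *Opsearch*, vol. 11, 1974.

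[19] A. Saberi and H. Khalil, "Quadratic-type Lyapunov functions for singularly perturbed systems," *IEEE Trans. Automatic Control*, vol. 29, 1984.

[20] S. M. Robinson, "Some continuity properties of polyhedral multifunctions," *Math. Programming Study*, vol. 14, 1981.

[21] H. Samelson, R. M. Thrall, and O. Wesler, "A partition theorem for Euclidean n-space," *Proc. Amer. Math. Soc.*, vol. 9, 1958.
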